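\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Sp}{\mathbb S}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\emb}{\hookrightarrow}

\title{Optimal Fourier Embedding Inequalities for Barron Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For positive integers $s$, Wu showed that the Barron space $\cB_s(\Omega)$ of two-layer ReLU$^s$ networks lies between the spectral Barron spaces $\cF_{s+1}(\Omega)$ and $\cF_{s-\delta}(\Omega)$. We strengthen both embeddings, using norms $\cF^p_{s+1}$ that measure the Fourier transform in $L^p$ along lines through the origin and in $L^1$ across them. For every real $s>0$, every $\delta\in(0,s]$ and every compact $\Omega\subset\R^d$,
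\[
\tfrac\delta2\|f\|_{\cF_{s-\delta}(\Omega)}\le\|f\|_{\cF^\infty_{s+1}(\Omega)}\lesssim_s\|f\|_{\cB_s(\Omega)}\lesssim_s\|f\|_{\cF^2_{s+1}(\Omega)}\lesssim_s\|f\|_{\cF_{s+1}(\Omega)},
\]
with constants independent of $d$ and $\Omega$. This settles Wu's conjecture for non-integer $s$, and each new bound can beat the old one by a power of the frequency. We then prove that both bounds are optimal. Consider any norm that is monotone in the modulus of the Fourier transform, has the Fatou property, and grows at most polynomially under frequency shifts. If it bounds the Barron norm from above or below on all compact sets, then that bound factors through ours.
\end{abstract}

\section{Introduction}

We consider two-layer neural networks
\[
x\mapsto\frac1m\sum_{j=1}^m a_j\sigma(w_j\cdot x+b_j),\qquad \sigma(z)=\max(0,z)^s,
\]
on a compact set $\Omega\subset\R^d$. Here $s\ge0$, and $\sigma=1_{(0,\infty)}$ when $s=0$. Two families of spaces are commonly used to describe functions that such networks approximate at dimension-independent rates. Both are normalized by $\|v\|_\Omega=\sup_{x\in\Omega}|v\cdot x|$.

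The first goes back to Barron \cite{Bar}. For a finite complex Borel measure $\mu$ on $\R^d$, write $\check\mu(x)=\int e^{i\xi\cdot x}\dd\mu(\xi)$.

\begin{definition}
For $\alpha\ge0$, the spectral Barron norm is
\[
\|f\|_{\cF_\alpha(\Omega)}=\inf\Big\{\int(1+\|\xi\|_\Omega)^\alpha\dd|\mu|(\xi):\ \check\mu|_\Omega=f\Big\}.
\]
\end{definition}

The second describes infinitely wide networks \cite{EMW,Wu}.

\begin{definition}
The Barron norm is $\|f\|_{\cB_s(\Omega)}=\inf\E\big[|a|(\|w\|_\Omega+|b|)^s\big]$, where the infimum is over random triples $(a,w,b)$ with $f(x)=\E[a\sigma(w\cdot x+b)]$ on $\Omega$.
\end{definition}

We allow $f$ and $a$ to be complex, which does not change the norm of a real function. Each space consists of the functions of finite norm, and $\emb$ denotes continuous inclusion.

The Barron norm is the one adapted to networks, but Fourier conditions are usually easier to verify and to use. It is therefore important to know how accurately the size of the Fourier transform determines the Barron norm.

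\subsection{Our Contribution}

Wu \cite{Wu} proved that, for positive integers $s$ and $\delta\in(0,1)$,
\begin{equation}\label{eq:wu}
\delta\|f\|_{\cF_{s-\delta}(\Omega)}\lesssim_s\|f\|_{\cB_s(\Omega)}\lesssim_s\|f\|_{\cF_{s+1}(\Omega)},
\end{equation}
and conjectured the same for all real $s>0$. The upper bound comes from \cite{Bar,KB,Xu}. Examples for $s=1$ in \cite{CPV,Wu} show that the exponents cannot be improved. To do better, we change the way the Fourier transform is integrated.

\begin{definition}
Let $r\ge1$ and $1\le p\le\infty$, with $(r,p)\ne(1,\infty)$. A \emph{ray representation} of $f$ consists of a random vector $w$ with $\|w\|_\Omega\le1$ and a jointly measurable random function $\gamma:\R\to\mathbb C$ such that
\[
f(x)=\E\int_\R e^{itw\cdot x}\gamma(t)\dd t,\qquad x\in\Omega.
\]
Taking the infimum over these representations, we set
\[
\|f\|_{\cF^p_r(\Omega)}=\inf\E\,\big\|(1+|t|)^r\gamma(t)\big\|_{L^p(\R)}.
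\]
\end{definition}

The case $p=1$ is the spectral Barron space $\cF_r(\Omega)$, with an equivalent norm (Section~\ref{sec:main}). The Barron space lies between the cases $p=2$ and $p=\infty$ of the same order.

\begin{theorem}\label{thm:main}
Let $\Omega\subset\R^d$ be compact, let $s>0$ be real, and let $0<\delta\le s$. Then
\begin{equation}\label{eq:main}
\tfrac\delta2\|f\|_{\cF_{s-\delta}(\Omega)}\le\|f\|_{\cF^\infty_{s+1}(\Omega)}\lesssim_s\|f\|_{\cB_s(\Omega)}\lesssim_s\|f\|_{\cF^2_{s+1}(\Omega)}\lesssim_s\|f\|_{\cF_{s+1}(\Omega)}.
\end{equation}
The last two inequalities also hold for $s=0$.
\end{theorem}

The constants depend only on $s$, so \eqref{eq:main} contains \eqref{eq:wu} and proves the conjecture. Our second theorem says that the two new spaces capture all embeddings of this kind. To state it, we specify the competing norms.

\begin{definition}
A \emph{tempered Fourier norm} is a functional on finite complex measures of the form
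\[
N(\mu)=\sup_{\omega\in\mathcal W}\int\omega\dd|\mu|\in[0,\infty],
\]
where $\mathcal W$ is a nonempty family of nonnegative Borel functions on $\R^d$, such that for some $C,A\ge0$,
\begin{equation}\label{eq:temp}
N(\mu(\cdot-\eta))\le C(1+|\eta|)^AN(\mu)\qquad\text{for all $\mu$ and all }\eta\in\R^d.
\end{equation}
We set $\|f\|_{X_N(\Omega)}=\inf\{N(\mu):\check\mu|_\Omega=f\}$.
\end{definition}

This class contains the spectral Barron and log-Barron \cite{SKH} norms, the isotropic, anisotropic and mixed $L^2$-Sobolev norms, and the polynomially weighted Fourier--Lebesgue and Fourier--Besov norms. No rotation invariance or structure along rays is assumed.

\begin{theorem}\label{thm:opt}
Let $s>0$ be real and let $N$ be a tempered Fourier norm on $\R^d$.
\begin{itemize}
\item[(a)] $X_N(\Omega)\emb\cB_s(\Omega)$ for all compact $\Omega$ if and only if $X_N(\Omega)\emb\cF^2_{s+1}(\Omega)$ for all compact $\Omega$. This also holds for $s=0$.
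\item[(b)] $\cB_s(\Omega)\emb X_N(\Omega)$ for all compact $\Omega$ if and only if $\cF^\infty_{s+1}(\Omega)\emb X_N(\Omega)$ for all compact $\Omega$.
\end{itemize}
\end{theorem}

In Theorem~\ref{thm:opt}, embedding constants may depend on $s,d,N$ and $\Omega$. Part (a) is the main difficulty of the paper. On a bounded set a function has many network representations, and we must control all of them. We do so by constructing compactly supported test functions that pair boundedly with every neuron and whose Fourier transforms dominate a given one on a net.

Part (b) identifies all tempered weights that can replace $(1+|\xi|)^{s-\delta}$ in \eqref{eq:wu}.

\begin{corollary}\label{cor:weight}
Let $s>0$ and $N(\mu)=\int\omega\dd|\mu|$, where $\omega>0$ is Borel and $\omega(\xi+\eta)\le C(1+|\eta|)^A\omega(\xi)$. Then $\cB_s(\Omega)\emb X_N(\Omega)$ for all compact $\Omega$ if and only if
\[
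\sup_{|v|=1}\int_\R\frac{\omega(tv)}{(1+|t|)^{s+1}}\dd t<\infty.
\]
For example, $(1+|\xi|)^s\log^{-\beta}(2+|\xi|)$ is allowed exactly when $\beta>1$.
\end{corollary}

The closest earlier work is \cite{Wu}, from which we take the idea of cutting off each neuron in its own direction. Our upper bound uses Plancherel's theorem along rays. Mao, Siegel and Xu \cite{MSX} used this idea, in the Radon transform setting of \cite{OWSS}, to prove $H^{s+(d+1)/2}\emb\cB_s$ for integer $s$. Their embedding is also contained in \eqref{eq:main}. Indeed, if $\Omega$ lies in the unit ball and $f$ has an extension $f_e$ with $\hat f_e\in L^1$, then polar coordinates give
\[
\|f\|_{\cF^2_{s+1}(\Omega)}\le\int_{|v|=1}\Big(\int_0^\infty(1+t)^{2s+2}t^{2d-2}|\hat f_e(tv)|^2\dd t\Big)^{1/2}\dd v\lesssim_{s,d}\|f_e\|_{H^{s+(d+1)/2}}.
\]
Other work compares Barron spaces for different activations \cite{HSSB,LZ}, or compares them with classical smoothness spaces \cite{HT,LW,VW}. We are not aware of an earlier result that treats all Fourier norms as Theorem~\ref{thm:opt} does. That theorem is an analogue of finding the solid core and solid hull of a sequence space \cite{AS}. Its proof uses the theorem of de Leeuw, Kahane and Katznelson \cite{dLKK} and a Rudin--Shapiro type recursion from Fournier \cite{Fou}. See \cite{Kis} for majorization under spectral constraints on the circle.

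\paragraph*{Tightness.}
The next proposition measures the gain over \eqref{eq:wu}.

\begin{proposition}\label{pro:gain}
Let $s>0$, $1\le p\le\infty$ and $\Omega=[-1,1]^d$. For every trigonometric polynomial $f(x)=\sum_kc_ke^{2\pi ikx_1}$,
\[
\|f\|_{\cF^p_{s+1}(\Omega)}\asymp_s\big\|\big((1+|k|)^{s+1}c_k\big)_k\big\|_{\ell^p}.
\]
\end{proposition}

For $f=e^{2\pi inx_1}$, the lower bound in \eqref{eq:wu} is $O(n^s)$, while ours gives the true order $n^{s+1}$. For $f=\sum_{n<k\le2n}\pm e^{2\pi ikx_1}$, the upper bound in \eqref{eq:wu} has order $n^{s+2}$ and that of \cite{MSX} has order $n^{s+1+d/2}$, while ours has order $n^{s+3/2}$.

We also find the best constant in the lower bound of \eqref{eq:wu} as $\delta\to0$.

\begin{proposition}\label{pro:const}
If $s>0$ and $0$ is an interior point of $\Omega$, then
\[
\lim_{\delta\to0^+}\ \delta\sup_{0\ne f\in\cB_s(\Omega)}\frac{\|f\|_{\cF_{s-\delta}(\Omega)}}{\|f\|_{\cB_s(\Omega)}}=\frac{\Gamma(s+1)}\pi.
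\]
\end{proposition}

\section{Proofs}

\paragraph*{Notation.}
From now on $r=s+1$. Subscripts on $\lesssim$, $\asymp$ and $O$ list the quantities on which the constant depends. We write $|\cdot|$ for the Euclidean norm, $K_R=\{|x|\le R\}$, $\Sp=\{|x|=1\}$ and $\br\xi=1+|\xi|$. We often use Peetre's inequality $\br{\xi+\eta}^\alpha\le\br\xi^\alpha\br\eta^{|\alpha|}$.

The Fourier transform is $\hat g(\xi)=(2\pi)^{-d}\int e^{-i\xi\cdot x}g(x)\dd x$, so that $\widehat{gh}=\hat g*\hat h$. Integrable functions are identified with measures. For finite measures, $\int\check\mu\dd\phi=\int\check\phi\dd\mu$. Fix an even smooth $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\chi_R=\chi(\cdot/R)$ and $\sigma_b=\sigma(\cdot+b)$.

We record one elementary estimate. If $\Theta$ is a Schwartz function on $\R$ and $u,t,\rho\in\R$, then $\br u\le\br{u-\rho t}\br{\rho t}$ and $\br{\rho t}/\br t\le\br t^{-1}+|\rho|$ give
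\begin{equation}\label{eq:kernel}
\br u^r\br t^{-r}|\Theta(u-\rho t)|\lesssim_{s,\Theta}\big(\br t^{-r}+|\rho|^r\big)\br{u-\rho t}^{-2}.
\end{equation}
For $s>0$ and $\rho$ in a bounded set, the right side has uniformly bounded integral over $t\in\R$ and uniformly bounded sum over $u\in2\pi\mathbb Z$.

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:main}

We first find the leading term of the Fourier transform of a truncated neuron. Theorem~\ref{thm:main} needs only its size, but Theorem~\ref{thm:opt} also needs its phase.

\begin{lemma}\label{lem:neuron}
For $s\ge0$, $\zeta\in C_c^\infty(\R)$ and $b,t\in\R$,
\[
\widehat{\zeta\sigma_b}(t)=\frac{\Gamma(r)}{2\pi}\zeta(-b)e^{ibt}(1+it)^{-r}+O_{s,\zeta}\big(\br b^s\br t^{-r-1}\big).
\]
\end{lemma}

\begin{proof}
Let $\zeta$ be supported in $[-L,L]$. If $|b|>L+1$, then $\zeta(-b)=0$, and $\zeta\sigma_b$ is smooth with each derivative of size $O(\br b^s)$. Integration by parts gives the claim.

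If $|b|\le L+1$, write $(\zeta\sigma_b)(y-b)=v_b(y)\,\sigma(y)e^{-y}$, where $v_b(y)=\zeta(y-b)e^y$. The functions $v_b$ form a bounded set in the Schwartz space, and $\sigma(y)e^{-y}$ has Fourier transform $\frac{\Gamma(r)}{2\pi}(1+it)^{-r}$. Hence
\[
\widehat{\zeta\sigma_b}(t)=\frac{\Gamma(r)}{2\pi}e^{ibt}\int\hat v_b(\tau)(1+i(t-\tau))^{-r}\dd\tau.
\]
By the mean value theorem and Peetre's inequality,
\begin{equation}\label{eq:diff}
|(1+i(t-\tau))^{-r}-(1+it)^{-r}|\lesssim_s\br\tau^{r+2}\br t^{-r-1}.
\end{equation}
Since $\int\hat v_b=v_b(0)=\zeta(-b)$, the lemma follows.
\end{proof}

The next lemma turns a function of one variable into a network.

\begin{lemma}\label{lem:profile}
Let $s\ge0$. There is a linear map $\gamma\mapsto u$ with $\|u\|_{L^2}\lesssim_s\|\br t^r\gamma\|_{L^2}$ such that
\[
\check\gamma(z)=\int_{-2}^1\sigma(z-c)u(c)\dd c,\qquad|z|\le1.
\]
\end{lemma}

\begin{proof}
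Let $I^\alpha v(z)=\Gamma(\alpha)^{-1}\int_{-\infty}^z(z-c)^{\alpha-1}v(c)\dd c$, with $I^0$ the identity. For $v\in C_c^\infty$ we have $I^\alpha I^\beta v=I^{\alpha+\beta}v$, and $\widehat{I^\alpha v}=(it)^{-\alpha}\hat v$ when $0\le\alpha<1$ \cite[\S2 and \S7]{SKM}.

Suppose first that $\gamma\in C_c^\infty$. Put $g=\chi\check\gamma$, $n=\lceil r\rceil$ and $u=I^{n-r}g^{(n)}/\Gamma(r)$. Then $u$ vanishes on $(-\infty,-2)$ and $\Gamma(r)I^ru=g$, which gives the representation. Also $|\hat u(t)|=|t|^r|\hat\chi*\gamma(t)|/\Gamma(r)$. The norm bound follows from Plancherel's theorem and the inequalities of Peetre and Young. For fixed $z$, both sides of the representation are continuous in the norm $\|\br t^r\gamma\|_{L^2}$, so density finishes the proof.
\end{proof}

\paragraph*{The proof of Theorem \ref{thm:main}.}
We prove the four inequalities from left to right.

Given a ray representation of $f$, define $\mu(E)=\E\int1_E(tw)\gamma(t)\dd t$. Then $\check\mu=f$ on $\Omega$, and therefore
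\begin{equation}\label{eq:push}
\|f\|_{\cF_\alpha(\Omega)}\le\E\int\br t^\alpha|\gamma(t)|\dd t,\qquad\alpha\ge0.
\end{equation}
Take $\alpha=s-\delta$. Since $\int\br t^{-1-\delta}\dd t=2/\delta$, we get the first inequality.

Next, let $f(x)=\E[a\sigma(w\cdot x+b)]$ with $s>0$. Neurons with $\|w\|_\Omega+|b|=0$ vanish on $\Omega$. By homogeneity we may thus assume that $\|w\|_\Omega+|b|=1$, so that the cost of the network is $\E|a|$. By Fourier inversion,
\begin{equation}\label{eq:gamma}
(w,\gamma)=\big(w,\ a\,\widehat{\chi\sigma_b}\big)
\end{equation}
is a ray representation of $f$. Lemma~\ref{lem:neuron} gives $\|\br t^r\gamma\|_\infty\lesssim_s|a|$, which proves the second inequality.

For the third, apply Lemma~\ref{lem:profile} to the random function $\gamma$ of a ray representation. The map is linear and bounded, so $u$ has a jointly measurable version. Let $c$ be independent and uniform on $[-2,1]$. Then $f(x)=\E[3u(c)\sigma(w\cdot x-c)]$ on $\Omega$, and
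\[
\|f\|_{\cB_s(\Omega)}\le3^s\,\E\|u\|_{L^1[-2,1]}\lesssim_s\E\|\br t^r\gamma\|_{L^2}.
\]

Finally, let $f=\check\mu$ on $\Omega$, where $\mu$ has total variation $\|\mu\|>0$. Draw $\xi$ from $|\mu|/\|\mu\|$ and set
\[
\rho=1+\|\xi\|_\Omega,\qquad w=\xi/\rho,\qquad\gamma(t)=\|\mu\|\frac{\mathrm d\mu}{\mathrm d|\mu|}(\xi)\,\hat\chi(t-\rho).
\]
This is a ray representation of $f$, and $\|\br t^r\gamma\|_{L^p}\lesssim_s\|\mu\|\rho^r$. Thus $\|f\|_{\cF^p_r(\Omega)}\lesssim_s\|f\|_{\cF_r(\Omega)}$ for every $p$. The case $p=2$ is the fourth inequality. The case $p=1$ and \eqref{eq:push} show that $\cF^1_r=\cF_r$. \qed

\subsection{Proof of Theorem \ref{thm:opt}(a)}

The ``if'' direction follows from Theorem~\ref{thm:main}. We prove the converse by duality, for all $s\ge0$.

Fix $D=8(d+40)$ and $R=2D+6$. Call a finite sum
\[
H(w,b)=\sum_{k\ge1}c_k(w)e^{ikb},\qquad(w,b)\in\Sp\times\R,
\]
\emph{admissible} if each $c_k$ is a polynomial on $\R^d$ of degree at most $Dk$. Let $\|H\|_\infty$ be its supremum norm on $\Sp\times\R$. The degree bound plays the role of Helgason's moment conditions for the Radon transform \cite{Hel}: it lets us convert $H$ into a compactly supported test function.

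\begin{lemma}\label{lem:lift}
For each admissible $H$ there is a smooth $\psi$ supported in $K_R$ such that $\check\psi(kw)=k^rc_k(w)$ for all integers $k\ge1$ and all $w\in\Sp$, and
\[
\Big|\int\psi f\dd x\Big|\lesssim_{s,d}\|H\|_\infty\|f\|_{\cB_s(K_R)}\qquad\text{for all }f\in\cB_s(K_R).
\]
\end{lemma}

\begin{proof}
\emph{Construction.} Put
\[
\theta(t)=\frac{\sin\pi t}{\pi t}\,\frac{\hat\chi(t)}{\hat\chi(0)},\qquad\theta_k(t)=\theta(t-k)\sin^{Dk}\Big(\frac{\pi t}{2k}\Big).
\]
The function $\theta_k$ is entire and is Schwartz on $\R$. It is $O(e^{R|\operatorname{Im}t|})$, because $\pi+2+\pi D/2\le R$. It equals $1$ at $k$, vanishes at all other integers, and vanishes to order at least $Dk$ at $0$.

Split $c_k=\sum_{\ell\le Dk}c_{k,\ell}$ into homogeneous parts, and define
\[
G_{k,\ell}(t)=\frac{\theta_k(t)+(-1)^\ell\theta_k(-t)}{t^\ell},\qquad\Psi(\xi)=\sum_{k,\ell}k^rc_{k,\ell}(\xi)G_{k,\ell}(|\xi|).
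\]
Each $G_{k,\ell}$ is even and entire. So $G_{k,\ell}(|\xi|)$ is a Schwartz function with the entire extension $G_{k,\ell}(\sqrt{z\cdot z})$, where $z\cdot z=\sum z_j^2$. Moreover,
\[
(\operatorname{Im}\sqrt{z\cdot z})^2=\tfrac12\big(|z\cdot z|-\operatorname{Re}(z\cdot z)\big)\le|\operatorname{Im}z|^2.
\]
By the Paley--Wiener--Schwartz theorem, $\Psi=\check\psi$ for a smooth $\psi$ supported in $K_R$. For $t\in\R$ and $w\in\Sp$,
\begin{equation}\label{eq:Psi}
\Psi(tw)=\sum_kk^r\big[\theta_k(t)c_k(w)+\theta_k(-t)c_k(-w)\big].
\end{equation}
In particular, $\Psi(kw)=k^rc_k(w)$ and $\int\psi=\Psi(0)=0$.

\emph{Pairing with a neuron.} Let $w\in\Sp$ and $g_b=\chi_R\sigma_b$. The integrals of $\psi$ over the hyperplanes $w\cdot x=z$ equal $\frac1{2\pi}\int\Psi(tw)e^{-itz}\dd t$. Hence
\begin{equation}\label{eq:pair}
\int\psi(x)\sigma(w\cdot x+b)\dd x=\int\Psi(tw)\hat g_b(t)\dd t.
\end{equation}
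We have $\theta_k(k+\tau)=\theta(\tau)\cos^{Dk}(\pi\tau/2k)$ and $|1-\cos^ny|\le ny^2/2$. Thus
\[
|\theta_k(k+\tau)|\le|\theta(\tau)|,\qquad|\theta_k(k+\tau)-\theta(\tau)|\lesssim_d\tau^2|\theta(\tau)|/k.
\]
Also $k^r(1\pm ik)^{-r}=e^{\mp i\pi r/2}+O_s(1/k)$. So Lemma~\ref{lem:neuron} and \eqref{eq:diff} give, for all $\tau\in\R$,
\[
k^r\hat g_b(\pm(k+\tau))=\frac{\Gamma(r)}{2\pi}\chi_R(b)e^{\mp i\pi r/2}e^{\pm ib(k+\tau)}+O_{s,d}\big(\br b^s\br\tau^{r+2}/k\big).
\]
Multiplying by $\theta_k(k+\tau)$ and integrating in $\tau$, we obtain
\[
k^r\int\theta_k(\pm t)\hat g_b(t)\dd t=\beta_\pm(b)e^{\pm ikb}+O_{s,d}(\br b^s/k).
\]
Here $\beta_\pm(b)=\frac{\Gamma(r)}{2\pi}\chi_R(b)e^{\mp i\pi r/2}\check\theta(\pm b)$ is bounded and does not depend on $k$. By \eqref{eq:Psi}, the integral \eqref{eq:pair} therefore equals
\[
\beta_+(b)H(w,b)+\beta_-(b)H(-w,-b)+O_{s,d}\Big(\br b^s\sum_k\frac{|c_k(w)|+|c_k(-w)|}k\Big).
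\]
Parseval's identity gives $\sum_k|c_k(\pm w)|^2\le\|H\|_\infty^2$. By Cauchy--Schwarz, the whole expression is $O_{s,d}(\br b^s\|H\|_\infty)$.

For general $w\ne0$, homogeneity bounds the pairing by $C\|H\|_\infty(|w|+|b|)^s$. For $w=0$ the pairing vanishes. Since $|w|\le\|w\|_{K_R}$, Fubini's theorem gives the stated inequality.
\end{proof}

We next construct bounded admissible sums with large coefficients. For $j\ge0$, let $\Delta_j=\mathbb Z\cap[2^j,2^{j+1})$, and let $V_j$ be a maximal $2^{-j}$-separated subset of $\Sp$. Every point of $\R^d$ is within distance $3$ of the set
\[
\Lambda=\{kv:\ j\ge0,\ k\in\Delta_j,\ v\in V_j\}.
\]
We use the following theorem of de Leeuw, Kahane and Katznelson \cite{dLKK}: \emph{there is an absolute constant $C$ such that, for every $e\in\ell^2(\mathbb Z)$, some continuous $2\pi$-periodic function $P$ has $\|P\|_\infty\le C\|e\|_{\ell^2}$ and Fourier coefficients satisfying $|\hat P(k)|\ge|e(k)|$ for all $k$.}

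If $e$ is supported in $\Delta_j$, we may also require that the spectrum of $P$ lie in $(2^{j-1},2^{j+2})$. For $j=0$ this is trivial. For $j\ge1$, convolve $P$ with the modulated de la Vall\'ee Poussin kernel whose coefficients equal $1$ on $[2^j,2^{j+1}]$ and vanish outside $(2^{j-1},5\cdot2^{j-1})$. This multiplies $C$ by at most $3$.

\begin{lemma}\label{lem:major}
Let $a_k$, $k\ge1$, be polynomials of degree at most $20k$ with $\sum_k|a_k|^2\le1$ on $\Sp$. For every $J$ there is a random admissible $H$, taking finitely many values, such that $\|H\|_\infty\lesssim_d1$ always, and
\[
\E|c_k(v)|\ge\tfrac15|a_k(v)|\qquad(j\le J,\ k\in\Delta_j,\ v\in V_j).
\]
\end{lemma}

\begin{proof}
\emph{One scale.} For $v\in V_j$ and $w\in\Sp$, let $\vartheta$ be the angle between $v$ and $w$, and put
\[
p_{j,v}(w)=\Big(\frac{\sin(2^j\vartheta/2)}{2^j\sin(\vartheta/2)}\Big)^{2d}.
\]
This power of the Fej\'er kernel is a polynomial in $\cos\vartheta=v\cdot w$ of degree at most $d2^j$. It satisfies $p_{j,v}(v)=1$ and $0\le p_{j,v}(w)\le\min(1,2^{1-j}/|v-w|)^{2d}$. At most $(2n+1)^d$ points of $V_j$ lie within $n2^{-j}$ of $w$. Summing over dyadic $n$ gives $\sum_vp_{j,v}\lesssim_d1$ on $\Sp$.

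Let $\mathbf a_j(w)=(a_k(w))_{k\in\Delta_j}$, and write $\mathbf a_j(v)=|\mathbf a_j(v)|e_{j,v}$ with $e_{j,v}$ a unit vector. Let $P_{j,v}$ be the trigonometric polynomial associated above with $e_{j,v}$. With independent uniform signs $\epsilon_{j,v}$, define
\[
h_{j,v}(w,b)=p_{j,v}(w)\Big(\sum_{k\in\Delta_j}a_k(w)\overline{e_{j,v}(k)}\Big)P_{j,v}(b),\qquad h_j=\sum_{v\in V_j}\epsilon_{j,v}h_{j,v}.
\]
These functions have three properties.
\begin{itemize}
\item[(i)] $|h_j(w,b)|\lesssim_d|\mathbf a_j(w)|$, and hence $\sum_j|h_j|^2\lesssim_d1$ on $\Sp\times\R$.
\item[(ii)] $h_j$ has degree at most $(d+40)2^j$ in $w$, and its frequencies in $b$ lie in $(2^{j-1},2^{j+2})$.
\item[(iii)] For $k\in\Delta_j$, the $k$th Fourier coefficient of $h_{j,v}(v,\cdot)=|\mathbf a_j(v)|P_{j,v}$ has modulus at least $|a_k(v)|$.
\end{itemize}

\emph{Combining scales.} The sum $\sum_jh_j$ need not be bounded, so we use the recursion of \cite{Fou}. Fix a residue class modulo $5$. Start from $(H,Q)=(0,1)$. For the indices $j\le J$ in this class, in increasing order, make the replacement
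\[
(H,Q)\longmapsto(H+h_jQ,\ Q-\overline{h_j}H).
\]
This multiplies $|H|^2+|Q|^2$ by $1+|h_j|^2$. By (i), the final $H$ satisfies $|H|^2\le\exp(\sum_j|h_j|^2)\lesssim_d1$.

By induction, $H$ is a sum of products
\[
\pm h_{j_1}\overline{h_{j_2}}h_{j_3}\cdots h_{j_n},\qquad n\text{ odd},\quad j_1>\dots>j_n,
\]
and the terms with $n=1$ are exactly the $h_j$. By (ii), a product with $j_1=j$ has degree at most $2(d+40)2^j$ in $w$. Each of its frequencies $k$ satisfies
\[
k>2^{j-1}-\sum_{l\ge1}2^{j-5l+2}>2^{j-2}.
\]
Its degree is thus at most $Dk$, so $H$ is admissible.

The $h_j$ are independent and have mean zero. Therefore $\E[\epsilon_{j,v}H]=h_{j,v}$ for $j\le J$ in the chosen class. For such $j$, (iii) gives $\E|c_k(v)|\ge|\E[\epsilon_{j,v}c_k(v)]|\ge|a_k(v)|$. Choosing the class uniformly at random proves the lemma.
\end{proof}

Together, the two lemmas give the majorization we need. For a finite measure $\phi$, set
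\[
[\phi]=\sup_{w\in\Sp}\big\|\br t^{-r}\check\phi(tw)\big\|_{L^2(\mathrm dt)}.
\]

\begin{lemma}\label{lem:dominate}
Let $\phi$ be a finite measure on $K_1$ with $[\phi]\le1$. For every $J$ there is a random smooth $\psi$, taking finitely many values and supported in $K_R$, such that
\begin{align}
\Big|\int\psi f\dd x\Big|&\lesssim_{s,d}\|f\|_{\cB_s(K_R)}&&\text{for all $f\in\cB_s(K_R)$ and every value of $\psi$},\label{eq:test}\\
|\check\phi(\lambda)|&\lesssim_{s,d}\E|\check\psi(\lambda)|&&\text{for all }\lambda\in\Lambda\text{ with }|\lambda|<2^{J+1}.\label{eq:dom}
\end{align}
\end{lemma}

\begin{proof}
For $w\in\Sp$ and $g\in C_c^\infty(\R)$ we have $\int g(w\cdot x)\dd\phi(x)=\int\hat g(t)\check\phi(tw)\dd t$. Taking $g(z)=e^{ikz}\chi(z)$ with $k\ge1$ gives
\[
k^{-r}|\check\phi(kw)|\lesssim_s\int\br{t-k}^{-2}\br t^{-r}|\check\phi(tw)|\dd t.
\]
By Cauchy--Schwarz, $\sum_{k\ge1}k^{-2r}|\check\phi(kw)|^2\lesssim_s1$. Taking $g(z)=z^n\chi(z)$ shows that the polynomials $q_n(w)=\int(w\cdot x)^n\dd\phi(x)$ satisfy
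\[
|q_n(w)|\le\|\br t^r\hat g\|_{L^2}\lesssim_s(1+n)^{\lceil r\rceil}2^n\lesssim_s3^n.
\]
Define $a_k=k^{-r}\sum_{n\le20k}(ik)^nq_n/n!$, a polynomial of degree at most $20k$. Since $n!\ge(n/e)^n$ and $3e/20<1/2$,
\[
|k^{-r}\check\phi(kw)-a_k(w)|\lesssim_s\sum_{n>20k}(3ek/n)^n\le2^{-k}.
\]
In particular, $\sum_k|a_k|^2\lesssim_s1$ on $\Sp$.

With probability $1/2$, take $H$ from Lemma~\ref{lem:major}, applied to a constant multiple of $(a_k)$. Otherwise take $H=\sum_{1\le k<2^{J+1}}2^{-k}e^{ikb}$. Then $\E|c_k(v)|\gtrsim_s|a_k(v)|+2^{-k}$ for $j\le J$, $k\in\Delta_j$ and $v\in V_j$. Lemma~\ref{lem:lift} now provides $\psi$.
\end{proof}

To pass from $\Lambda$ to all frequencies, we use a weighted form of Beurling's sampling argument \cite{Beu}. For $M>0$ and a bounded function $F$, put
\[
F^*(\xi)=\sup_{\lambda\in\Lambda}|F(\lambda)|\br{\lambda-\xi}^{-M}.
\]

\begin{lemma}\label{lem:sample}
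There is $R_0=R_0(d,M)\in(0,1]$ such that, for finite measures $\phi$ on $K_{R_0}$ and $\psi$ on $K_R$,
\[
|\check\phi(\xi)|\lesssim_{d,M}\check\phi^{\,*}(\xi),\qquad\check\psi^{\,*}(\xi)\lesssim_{d,M}\int|\check\psi(\xi+\eta)|\br\eta^{-M}\dd\eta.
\]
\end{lemma}

\begin{proof}
Choose a Schwartz function $\kappa$ with $\check\kappa=1$ on $K_1$, and let $\kappa_\rho=\rho^d\kappa(\rho\,\cdot)$. Then $\check\psi=\check\psi*\kappa_R$ and $\check\phi=\check\phi*\kappa_{R_0}$. The second inequality follows from
\[
|\kappa_R(\lambda-\xi-\eta)|\lesssim_{d,M}\br{\lambda-\xi-\eta}^{-M}\le\br{\lambda-\xi}^M\br\eta^{-M}.
\]

For the first, fix $\xi$ and put $u(y)=\br{R_0(y-\xi)}^M$ and $S=\sup|\check\phi|/u<\infty$. Differentiating the convolution gives $|\nabla\check\phi|\le C_{d,M}R_0Su$. Given $y$, choose $\lambda\in\Lambda$ with $|y-\lambda|\le3$. On the segment between them, $u$ changes by a factor of at most $4^M$. Also $u(\lambda)\ge R_0^M\br{\lambda-\xi}^M$. Hence
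\[
\frac{|\check\phi(y)|}{u(y)}\le4^MR_0^{-M}\check\phi^{\,*}(\xi)+3\cdot4^MC_{d,M}R_0S.
\]
Choose $R_0$ so that the last term is at most $S/2$. Taking the supremum over $y$ and using $|\check\phi(\xi)|\le S$ proves the claim.
\end{proof}

\paragraph*{The proof of Theorem \ref{thm:opt}(a).}
Assume that $X_N\emb\cB_s$ on every compact set. Take $M=A+d+1$, with $A$ as in \eqref{eq:temp}, and let $R_0$ be as in Lemma~\ref{lem:sample}. Constants below depend only on $s,d$ and $N$. Fix $\mu$ with $N(\mu)<\infty$ and a finite measure $\phi$ on $K_{R_0}$ with $[\phi]\le1$.

Let $\psi$ be any value of the random function in Lemma~\ref{lem:dominate}. For $\eta\in\R^d$, multiply $|\mu|(\cdot-\eta)$ by a unimodular function that cancels the phase of $\check\psi$, and call the result $\nu$. Then $N(\nu)=N(\mu(\cdot-\eta))$. By \eqref{eq:test}, the assumed embedding on $K_R$, and \eqref{eq:temp},
\[
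\int|\check\psi(\xi+\eta)|\dd|\mu|(\xi)=\int\psi\check\nu\dd x\lesssim\|\check\nu\|_{\cB_s(K_R)}\lesssim N(\nu)\lesssim\br\eta^AN(\mu).
\]
Integrating against $\br\eta^{-M}$ and using Lemma~\ref{lem:sample}, we get $\int\check\psi^{\,*}\dd|\mu|\lesssim N(\mu)$. By \eqref{eq:dom},
\[
\int\sup_{\lambda\in\Lambda,\ |\lambda|<2^{J+1}}|\check\phi(\lambda)|\br{\lambda-\xi}^{-M}\dd|\mu|(\xi)\lesssim\E\int\check\psi^{\,*}\dd|\mu|\lesssim N(\mu).
\]
Let $J\to\infty$. Monotone convergence and Lemma~\ref{lem:sample} give $\int|\check\phi|\dd|\mu|\lesssim N(\mu)$. Consequently,
\begin{equation}\label{eq:dual}
\Big|\int\check\mu\dd\phi\Big|\lesssim N(\mu)\,[\phi]\qquad\text{for every finite measure $\phi$ on }K_{R_0}.
\end{equation}

The function $T\phi(w)(t)=\br t^{-r}\check\phi(tw)$ belongs to $C(\Sp;L^2(\R))$ by dominated convergence, and its norm is $[\phi]$. By \eqref{eq:dual} and the Hahn--Banach theorem, $T\phi\mapsto\int\check\mu\dd\phi$ extends to a functional of norm $O(N(\mu))$ on this space. By Singer's representation theorem \cite{Hen} and the Radon--Nikodym theorem for Hilbert spaces, every such functional has the form
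\[
F\mapsto\E\int F(w)(t)\,u_w(t)\dd t,
\]
where $w$ is a random point of $\Sp$ and $\E\|u_w\|_{L^2}$ is the norm of the functional. Taking $\phi$ to be the point mass at $x\in K_{R_0}$ yields
\[
\check\mu(x)=\E\int e^{itw\cdot x}\br t^{-r}u_w(t)\dd t.
\]
Since $\|w\|_{K_{R_0}}\le1$, this is a ray representation. We have proved that $X_N(K_{R_0})\emb\cF^2_r(K_{R_0})$.

It remains to rescale. For $L>0$, let $N_L(\mu)$ be the value of $N$ at the image of $\mu$ under $\xi\mapsto\xi/L$. This is a tempered Fourier norm with the same exponent $A$, and hence the same $R_0$. The map $f\mapsto f(L\,\cdot)$ takes $X_N(L\Omega)$, $\cB_s(L\Omega)$ and $\cF^2_r(L\Omega)$ isometrically onto $X_{N_L}(\Omega)$, $\cB_s(\Omega)$ and $\cF^2_r(\Omega)$, respectively. Applying the result to $N_L$ gives $\|\check\mu\|_{\cF^2_r(K_{LR_0})}\le C_LN(\mu)$. Every compact set lies in some $K_{LR_0}$, and restriction does not increase the $\cF^2_r$ norm. \qed

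\subsection{Proof of Theorem \ref{thm:opt}(b) and Corollary \ref{cor:weight}}

Again the ``if'' direction follows from Theorem~\ref{thm:main}. For the converse, fix $\Omega\subset K_L$. For $v\in\Sp$, use the coordinates $x=zv+y$ and $\xi=tv+\eta$, where $y,\eta\perp v$. The cutoff $\zeta_v(x)=\chi_L(z)\chi_L(|y|)$ equals $1$ on $\Omega$ and is supported in $K_{3L}$. Let $\beta(\eta)$ be the Fourier transform of $\chi_L(|y|)$ on $v^\perp$, with $\beta=1$ if $d=1$. Put $E_v(\xi)=\br t^{-r}|\beta(\eta)|$. We prove two implications:
\begin{equation}\label{eq:chain}
\cB_s(K_{3L})\emb X_N(K_{3L})\quad\Longrightarrow\quad\sup_{v\in\Sp}N(E_v)<\infty\quad\Longrightarrow\quad\cF^\infty_r(\Omega)\emb X_N(\Omega).
\end{equation}
All constants are uniform in $v$.

For the first implication, choose $\mu_v$ with $\check\mu_v(x)=\sigma(v\cdot x)$ on $K_{3L}$ and $N(\mu_v)\lesssim1$. The Fourier transform of $\zeta_v(x)\sigma(v\cdot x)$ is
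\[
F_v(\xi)=\widehat{\chi_L\sigma}(t)\beta(\eta)=(\hat\zeta_v*\mu_v)(\xi).
\]
Tonelli's theorem and \eqref{eq:temp} give $N(F_v)\lesssim N(\mu_v)\int|\hat\zeta_v(\xi)|\br\xi^A\dd\xi\lesssim1$. By Lemma~\ref{lem:neuron}, there is $T>0$ such that $|\widehat{\chi_L\sigma}(t)|\gtrsim\br t^{-r}$ for $|t|\ge T$. If $|t|<T$, then $T\le|t-2T|\le3T$. Thus $E_v\lesssim|F_v|+|F_v(\cdot-2Tv)|$, and \eqref{eq:temp} gives $N(E_v)\lesssim1$.

For the second implication, take a ray representation $(w,\gamma)$ of $f$. After projecting $w$ orthogonally onto the span of $\Omega$, we may write $w=\rho v$ with $v\in\Sp$ and $0\le\rho\le C_\Omega$. The random function $G(x)=\zeta_v(x)\check\gamma(w\cdot x)$ satisfies $\E G=f$ on $\Omega$. By \eqref{eq:kernel},
\[
|\hat G(\xi)|=\Big|\beta(\eta)\int\gamma(\tau)\widehat{\chi_L}(t-\rho\tau)\dd\tau\Big|\lesssim\|\br\tau^r\gamma\|_\infty E_v(\xi).
\]
Hence $\E\hat G$ is integrable, and testing against each $\omega\in\mathcal W$ gives $N(\E\hat G)\lesssim\E\|\br\tau^r\gamma\|_\infty$. This proves \eqref{eq:chain} and part (b).

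In the setting of Corollary~\ref{cor:weight}, we have $\br\eta^{-A}\omega(tv)\lesssim\omega(tv+\eta)\lesssim\br\eta^A\omega(tv)$. Since $\beta$ is a nonzero Schwartz function, $N(E_v)\asymp\int\omega(tv)\br t^{-r}\dd t$. The corollary follows from \eqref{eq:chain} and Theorem~\ref{thm:main}. \qed

\subsection{Proof of Propositions \ref{pro:gain} and \ref{pro:const}}

\begin{proof}[Proof of Proposition \ref{pro:gain}]
For the upper bound, take $w=(1,0,\dots,0)$ and $\gamma(t)=\sum_kc_k\hat\chi(t-2\pi k)$. Then $\br t^r|\gamma(t)|\lesssim_s\sum_k\br k^r|c_k|\br{t-2\pi k}^{-2}$, and Schur's test applies.

For the lower bound, choose $\zeta\in C_c^\infty(-1,1)$ with $\sum_{n\in\mathbb Z}\zeta(\cdot+n)=1$. Every ray representation has $|w_1|\le1$ and
\[
c_k=\int\zeta(z)f(z,0,\dots,0)e^{-2\pi ikz}\dd z=2\pi\,\E\int\gamma(t)\hat\zeta(2\pi k-w_1t)\dd t.
\]
By \eqref{eq:kernel}, Schur's test and Minkowski's inequality, $\|(\br k^rc_k)_k\|_{\ell^p}\lesssim_s\E\|\br t^r\gamma\|_{L^p}$.
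\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:const}]
Note that $|1+it|^{-r}=\br t^{-r}+O_s(\br t^{-r-1})$. Inserting \eqref{eq:gamma} into \eqref{eq:push} and using Lemma~\ref{lem:neuron}, we get
\[
\|f\|_{\cF_{s-\delta}(\Omega)}\le\Big(\frac{\Gamma(r)}{\pi\delta}+C_s\Big)\|f\|_{\cB_s(\Omega)}.
\]

For the reverse bound, choose $w$ and $x_0\in\Omega$ with $w\cdot x_0=\|w\|_\Omega=1$. The neuron $f(x)=\sigma(w\cdot x)$ has Barron norm at most $1$. Choose $\varepsilon>0$ such that $zx_0\in\Omega$ for $|z|\le\varepsilon$. Choose $\zeta\in C_c^\infty(-\varepsilon,\varepsilon)$ with $\hat\zeta\ge0$ and $\zeta(0)=1$.

Let $\check\mu=f$ on $\Omega$, and let $\nu$ be the image of $\mu$ under $\xi\mapsto\xi\cdot x_0$. Then $\check\nu=\sigma$ on $[-\varepsilon,\varepsilon]$, so $\widehat{\zeta\sigma}=\hat\zeta*\nu$. If $|u+\tau|>T$, then
\[
\frac{\br{u+\tau}}{\br u}\le q_T(\tau):=1+\frac{|\tau|}{1+\max(T-|\tau|,0)}.
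\]
Using Lemma~\ref{lem:neuron} and $|\xi\cdot x_0|\le\|\xi\|_\Omega$, we obtain
\[
\frac{\Gamma(r)}{\pi\delta}(1+T)^{-\delta}-C_{s,\zeta}\le\int_{|t|>T}\br t^{s-\delta}|\widehat{\zeta\sigma}(t)|\dd t\le\Big(\int q_T^s\,\hat\zeta\dd\tau\Big)\int(1+\|\xi\|_\Omega)^{s-\delta}\dd|\mu|.
\]
Take the infimum over $\mu$, multiply by $\delta$, and let $\delta\to0$. As $T\to\infty$, dominated convergence gives $\int q_T^s\hat\zeta\to\zeta(0)=1$. Hence $\liminf_{\delta\to0}\delta\|f\|_{\cF_{s-\delta}(\Omega)}\ge\Gamma(r)/\pi$.
\end{proof}

\section{Concluding Remark}

For every real $s>0$, the Barron norm lies between the $L^\infty$ and $L^2$ ray norms of order $s+1$, with dimension-free constants. No tempered Fourier norm improves either side. Among such norms, a sharper comparison is impossible because they ignore the phase of the Fourier transform.

Theorem~\ref{thm:opt} leaves some finer questions open. Its proof passes to a larger domain, uses the shift condition \eqref{eq:temp}, and gives constants that depend on $d$. We do not know whether part (a) holds for a single fixed domain, without \eqref{eq:temp}, or uniformly in the dimension.

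\end{document}
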